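# Competing with Hindsight for Uncertain Seeds via Configuration-Free Link Insertion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Link recommendation can enlarge the influence of seed users, but the links often have to be in place before it is known which seeds will take part. Chen and Tang study this setting with given activation probabilities and obtain a data-dependent approximation ratio. We ask what can be guaranteed when nothing is known about the seeds' behavior and the competitor chooses its links after seeing who took part. We measure total influence in the independent cascade model, with arbitrary candidate links and edge probabilities.

We give a randomized polynomial-time algorithm that inserts at most $d$ links per seed. For every $k\le d$ and every set of participating seeds, its expected influence is at least $1-k/(\mathrm e d)$ times that of the best $k$ links chosen in hindsight. For each fixed ratio $k/d$, no polynomial-time algorithm that is ignorant of the seeds' behavior improves this by a constant, unless NP = RP. Regardless of running time, $(1+o(1))\,k/(\mathrm e\xi)$ links per seed are necessary and sufficient in the worst case for ratio $1-\xi$, as $\xi\to0$. These guarantees compare $d$ links for each seed with $k$ links in total, and we show that this overhead cannot be avoided.

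## 1 INTRODUCTION

Influence maximization [17] selects the users from whom a cascade should start. A related line of work keeps these seeds fixed and inserts links that lead out of them [9, 12, 13]. When all seeds are certain to be active, the objective is submodular, and a greedy algorithm attains $1-1/\mathrm e-\varepsilon$.

Chen and Tang [10] introduced *influence maximization with augmentation for uncertain seeds* (IMAUS). Each seed is initially active with a given probability, and these probabilities form the *configuration*. An inactive seed can still be activated by others and then pass the influence on through its new links. This destroys submodularity, and their sandwich algorithm has a ratio that depends on the instance.

They motivate the problem as a *proactive* alternative to *reactive* strategies, which wait to see who defaults. The two have not been compared. We therefore ask:

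> How many links must be inserted in advance, with no knowledge of the configuration, to compete with $k$ links inserted in hindsight?

**Applications.** Defaults and bans are hard to forecast, and they may hit many seeds at once. Links also outlive a campaign, so a platform that fills a fixed number of recommendation slots for each account serves future seed sets that it cannot know. A guarantee that holds separately for every set of participating seeds covers all these cases.

**Challenges.** A seed cannot simply pick the links that are best in the original network. A link to another seed may be valuable only because of the links that the other seed picks, and these dependencies can be cyclic. Moreover, the competitor can concentrate its budget on whichever relays suit the actual participants.

**Contributions.** Our algorithm lets every seed learn, by multiplicative weights, which links would help it most if it were the only participant. The analysis shows that these selfish choices are good for all sets of participants at once. In summary:

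1. We formulate configuration-free link insertion, measured by total influence against a reactive optimum. (§3)
2. With $d$ links per seed, we attain the ratio $1-k/(\mathrm ed)$ in expectation for all $k\le d$ simultaneously. In particular, $k$ links per seed attain $1-1/\mathrm e$ of the IMAUS optimum for every configuration. To our knowledge, this is the first bicriteria guarantee for IMAUS that is independent of the configuration. (§4)
3. We show that this ratio is optimal for polynomial-time configuration-free algorithms unless NP = RP. It is unconditionally optimal to first order as $k/d\to0$. (§5.1, §5.2)
4. We show that $|S|^{1-o(1)}$ links per seed can be necessary for any constant ratio, even against a competitor limited to one link per seed. Here $S$ is the seed set. (§5.3)

The paper is theoretical, and it does not improve the ratio for IMAUS under an exact total budget. Routine and secondary proofs are in Appendix A.

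**Table 1: Frequently used notations**

| Notation | Description |
|---|---|
| $G=(V,E)$, $n$, $m$ | The network and its numbers of nodes and edges |
| $S$, $X$ | The seeds, and those that are initially active |
| $E_C$, $C_u$ | All candidate links, and those that leave $u$ |
| $A$, $d$ | Our link set, and our budget per seed |
| $O$, $k$ | The competitor's link set, and its total budget |
| $\sigma(A,X)$ | The influence of $X$ after inserting $A$ |
| $c_d$ | $(d/(d+1))^{d+1}$, which is less than $1/\mathrm e$ |

## 2 PRELIMINARIES

### 2.1 Influence Propagation

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes. Let $S\subseteq V$, and let $E_C\subseteq(S\times V)\setminus E$ be a set of candidate links without loops. Every $f\in E\cup E_C$ has a probability $p_f\in(0,1]$.

**Cascade model.** We use the live-edge form of the independent cascade model [17]. A *realization* $\phi$ declares each $f\in E\cup E_C$ live with probability $p_f$, independently. For $A\subseteq E_C$, let $\phi[A]$ be the graph of live edges in $E\cup A$. For $X\subseteq S$, the influence $\sigma(A,X)$ is the expected number of nodes reachable from $X$ in $\phi[A]$, including $X$ itself.

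**Uncertain seeds.** A configuration $\mathbf p$ puts each $u\in S$ into $X$ independently with probability $\mathbf p_u$. IMAUS [10] maximizes $\sigma(A,\mathbf p)=\mathbb E_{X\sim\mathbf p}[\sigma(A,X)]$ over sets of $k$ candidate links.

We use the following correlation inequality.

**Lemma 2.1 (Harris [16]).** *If $F$ and $H$ are nondecreasing functions of finitely many independent bits, then $\mathbb E[FH]\ge\mathbb E[F]\,\mathbb E[H]$.*

### 2.2 Reverse Influence Sampling

Choose a root $t\in V$ uniformly at random. The *reverse reachable (RR) set* for $A$ is the set $R$ of nodes that reach $t$ in $\phi[A]$. As observed by Borgs et al. [7],

$$\sigma(A,X)=n\cdot\Pr[X\cap R\ne\emptyset].\tag{1}$$

Our RR sets are taken in the augmented network, so they may pass through inserted links.

## 3 PROBLEM FORMULATION

The *reactive optimum* is
$$\mathrm{OPT}_k(X)=\max\{\sigma(O,X):O\subseteq E_C,\ |O|\le k\}.$$

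**Definition 3.1 (Configuration-free link insertion).** A configuration-free algorithm with $d$ slots receives $G$, $S$, $E_C$ and the edge probabilities. It outputs a random set $A\subseteq E_C$ with $|A\cap C_u|\le d$ for all $u\in S$. It is *$\alpha$-competitive against $k$ links* if
$$\mathbb E_A[\sigma(A,X)]\ge\alpha\cdot\mathrm{OPT}_k(X)\qquad\text{for every }X\subseteq S.$$

Averaging over $X$ extends such a guarantee to every distribution of participants, however correlated. For a configuration $\mathbf p$, it gives
$$\mathbb E_A[\sigma(A,\mathbf p)]\ \ge\ \alpha\,\mathbb E_{X\sim\mathbf p}[\mathrm{OPT}_k(X)]\ \ge\ \alpha\max_{|O|\le k}\sigma(O,\mathbf p).\tag{2}$$

**Details on problem setting.** The competitor sees $X$ but not the live edges, and $X$ does not depend on the algorithm's coins. The case $S=V$ is allowed. Our algorithm does not need to know $k$, while our lower bounds hold even if $k$ is known.

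The next lemma explains why we use randomization and why we measure total influence.

**Lemma 3.2.** *Fix $k,d\ge1$ and $\varepsilon>0$.*

*(i) On some instance, no fixed link set with $d$ links per seed is $(d/(d+k)+\varepsilon)$-competitive.*

*(ii) On some instance, no randomized algorithm with $d$ slots guarantees, for every $X$, more than an $\varepsilon$ fraction of the optimal increment $\mathrm{OPT}_k(X)-\sigma(\emptyset,X)$.*

Extra slots alone do not make the existing bounding functions effective.

**Example 3.3.** Let $S=\{u,u'\}$, $\mathbf p_u=1$ and $\mathbf p_{u'}=1/L$ with $L\ge2$. All edge probabilities are 1. Seed $u$ has candidate links to $u'$ and to $d$ decoys, each with one follower. Seed $u'$ has a candidate link to a hub with $L$ followers.

Both bounding functions of [10] value each decoy at 2 and the link $\langle u,u'\rangle$ at less than 1. Maximizing either function with $d$ slots therefore fills the slots of $u$ with decoys. The same happens if each seed maximizes its own influence in $G$. The resulting influence is at most $2d+4$, whereas two links achieve $L+3$.

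## 4 SEED-OBLIVIOUS LINK OPTIMIZATION

### 4.1 Overview

Algorithm 1, called SOLO (Seed-Oblivious Link Optimizer), keeps a distribution over the candidate links of each seed. In each round it samples a link set and one RR set. A link is rewarded if it could have brought its own tail into that RR set.

```
Algorithm 1  SOLO
Input:  G, S, E_C, slots d, step size η ∈ (0,1], number of rounds T
Output: A link set with at most d links per seed
 1: w_f ← 1 for all f ∈ E_C
 2: for τ ← 1 to T do
 3:    for each seed u with C_u ≠ ∅ do
 4:       y_f ← w_f / (total weight of C_u), for all f ∈ C_u
 5:       draw d links from C_u independently according to y
 6:    A_τ ← the set of all links drawn in this round
 7:    R_τ ← a fresh random RR set for A_τ
 8:    for each f = <u,v> ∈ E_C \ A_τ with v ∈ R_τ and u ∉ R_τ do
 9:       w_f ← w_f · (1 + η p_f)
10: return A_τ for a uniformly random τ ∈ {1,…,T}
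```

For the analysis, let $A$ be the returned set and let $\mathbf y$ be the vector of distributions in its round. Given $\mathbf y$, all draws that form $A$ are independent. Take a fresh realization $\phi$ and a fresh root $t$, and let $R$ be the resulting RR set for $A$. Unless stated otherwise, probabilities are over $(\mathbf y,A,\phi,t)$.

For $f=\langle u,v\rangle\in E_C$, define
$$B_f=\{f\text{ is live},\ v\in R,\ u\notin R\},\qquad g_f=\Pr[B_f],\qquad \bar g_u=\mathbb E\Big[\sum_{f'\in C_u}y_{f'}\,\mathbb I(B_{f'})\Big].$$
Thus $ng_f$ is the expected amount by which adding $f$ raises the influence of $u$ alone. The standard regret bound [2] says that no link is much better than the ones $u$ already draws.

**Lemma 4.1.** *For every $u\in S$ and $f\in C_u$,*
$$g_f\le(1+\eta)\Big(\bar g_u+\frac{\ln n}{\eta T}\Big).$$

Now fix any $X\subseteq S$ and any competing set $O\subseteq E_C$. Let $Z$ be the set of nodes reachable from $X$ in $\phi[O]$, and put
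$$a_u=\Pr[u\in Z],\qquad q=\Pr[X\cap R\ne\emptyset],\qquad q^*=\Pr[t\in Z],$$
$$D=\Pr[t\notin Z,\ Z\cap R\ne\emptyset].$$
By (1), $nq=\mathbb E_A[\sigma(A,X)]$, and by definition $nq^*=\sigma(O,X)$. Since $t\in R$,
$$\Pr[Z\cap R\ne\emptyset]=q^*+D.\tag{3}$$

The event in (3) describes a hybrid cascade, which first uses the competitor's links and then ours. We bound its advantage over our cascade in two steps. The unknown quantity $D$ appears in both steps and cancels when $k\le d$.

### 4.2 Charging the Competitor's Links

The first step charges the hybrid cascade to the link through which it enters $R$. The coefficients $a_u$ depend only on $X$ and $O$, and not on the round of the algorithm. This is why ordinary regret suffices.

**Lemma 4.2.** $\displaystyle q^*+D-q\le\sum_{f=\langle u,v\rangle\in O}a_u\,g_f.$

**Proof.** Since $X\subseteq Z$, the left side is the probability that $Z$ meets $R$ while $X$ does not. In that event, take a path in $\phi[O]$ from $X$ to $R$, and let $f=\langle u,v\rangle$ be its first edge with head in $R$. Then $u\notin R$. A live edge of $E$ with head in $R$ has its tail in $R$, so $f\in O$.

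Consequently both $B_f$ and $F_{u,R}$ occur. Here $F_{u,W}$ denotes the event that $\phi[O]$ contains a path from $X$ to $u$ that avoids the node set $W$. By the union bound, it suffices to prove
$$\Pr[B_f\cap F_{u,R}]\le a_u\,g_f.\tag{4}$$

Condition on $A$ and $t$, and fix a set $W$ that contains $t$ and $v$ but not $u$. We have $R=W$ exactly when every node of $W$ reaches $t$ inside $W$ and no live edge of $E\cup A$ enters $W$ from outside. Hence the event $\{R=W,\ f\text{ is live}\}$ depends only on edges with heads in $W$.

The event $F_{u,W}$ depends only on edges with both ends outside $W$. The two events are therefore independent, and $\Pr[F_{u,W}]\le a_u$. Summing over $W$ and averaging over $A$ and $t$ gives (4). ∎

### 4.3 Bounding the Gain of a Seed

The second step bounds the gain that a seed can still expect after $d$ draws.

**Lemma 4.3.** *For every seed $u$ with $C_u\neq\emptyset$, we have $d\,\bar g_u\le c_d$ and*
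$$d\,a_u\,\bar g_u\le c_d\,q^*+D.$$

**Proof.** Condition on $\mathbf y$, $t$ and $A\setminus C_u$. What remains random is $\phi$ and the $d$ draws of $u$, which are independent of each other. For a fixed $\phi$, define
$$h(\phi)=\Pr_{\text{draws}}[u\in R],\qquad b(\phi)=\sum_{f\in C_u}y_f\Pr_{\text{draws}}[B_f].$$
We claim that
$$d\,b(\phi)\le\min\{c_d,\ h(\phi)\}.\tag{5}$$

Let $W$ be the set of nodes that reach $t$ in $\phi[A\setminus C_u]$. If $u\in W$, then $b(\phi)=0$ and (5) holds. Otherwise, call a link of $C_u$ *useful* if it is live and its head is in $W$. Let $x$ be the total $\mathbf y$-probability of the useful links.

If some draw is useful, then $u\in R$, and no $B_f$ with $f\in C_u$ occurs. If no draw is useful, then no live edge of $E\cup A$ enters $W$ from outside. In that case $R=W$, and $B_f$ occurs exactly for the useful links $f$. Therefore
$$b(\phi)=x(1-x)^d,\qquad h(\phi)=1-(1-x)^d.$$
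The function $dx(1-x)^d$ has maximum $c_d$, attained at $x=1/(d+1)$. It is also at most $dx(1-x)^{d-1}$, the probability of exactly one useful draw, and hence at most $h(\phi)$. This proves (5), and averaging gives $d\,\bar g_u\le c_d$.

Both $h(\phi)$ and $\mathbb I(u\in Z)$ are nondecreasing in the set of live edges. The set $Z$ depends only on $\phi$, so the conditioning does not change $a_u$. By (5) and Lemma 2.1,
$$
\begin{aligned}
d\,a_u\,\mathbb E_\phi[b]
&\le\mathbb E_\phi\big[\mathbb I(u\in Z)\min\{c_d,h\}\big]\\
&\le c_d\,\mathbb E_\phi[\mathbb I(t\in Z)]+\mathbb E_\phi\big[\mathbb I(t\notin Z,\ u\in Z)\,h\big].
\end{aligned}
$$
The last term is the conditional probability that $t\notin Z$ and $u\in Z\cap R$. After removing the conditioning, the two terms are at most $c_dq^*$ and $D$. ∎

### 4.4 Putting It Together

**Theorem 4.4.** *Let $\varepsilon\in(0,1]$. SOLO is $\big(1-\frac kd(c_d+\varepsilon)\big)$-competitive against $k$ links*

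*(a) for every $k\le d$, if $\eta=\varepsilon/n$ and $T=\lceil4dn^2\varepsilon^{-2}\ln n\rceil$;*

*(b) for every $k\le d/(1+\varepsilon)$, if $\eta=\varepsilon$ and $T=\lceil4dn\,\varepsilon^{-2}\ln n\rceil$.*

**Proof.** The case $X=\emptyset$ is trivial. Otherwise, let $O$ attain $\mathrm{OPT}_k(X)$, and note that $q^*\ge1/n$.

Suppose that $g_f\le\beta\bar g_u+\delta$ for all $u$ and $f\in C_u$, where $\beta,\delta\ge0$ and $\beta k\le d$. Lemmas 4.2 and 4.3 give
$$q^*+D-q\le\frac{\beta k}{d}\,(c_dq^*+D)+k\delta.$$
The coefficient of $D$ on the right is at most 1, and $k\delta\le kn\delta\,q^*$. Hence
$$q\ge\Big(1-\frac kd\,(\beta c_d+dn\delta)\Big)q^*.\tag{6}$$

In case (a), we have $\bar g_u\le c_d/d\le1/(2d)$, so Lemma 4.1 gives
$$g_f\le\bar g_u+\frac{\eta}{2d}+\frac{2\ln n}{\eta T}\le\bar g_u+\frac{\varepsilon}{dn}.$$
Apply (6) with $\beta=1$ and $\delta=\varepsilon/(dn)$.

In case (b), Lemma 4.1 allows $\beta=1+\varepsilon$ and $\delta=\varepsilon/(2dn)$. Then $\beta c_d+dn\delta\le c_d+\varepsilon$, because $c_d\le1/2$. ∎

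Each round takes $O(m+n+|E_C|+d|S|\log n)$ arithmetic operations. We may assume $d<n$, since otherwise all candidates can be inserted. The error term can be absorbed, because
$$c_d\le\exp\Big(-1-\frac1{2d+2}\Big)\le\frac1{\mathrm e}\Big(1-\frac1{2d+3}\Big).$$
Taking $\varepsilon=1/(\mathrm e(2d+3))$ in part (a), and using (2), gives our main result.

**Corollary 4.5.** *There is a randomized polynomial-time configuration-free algorithm with $d$ slots that is $\big(1-\frac{k}{\mathrm ed}\big)$-competitive against $k$ links, simultaneously for all $k\le d$. For every configuration $\mathbf p$, its expected influence is at least $1-\frac k{\mathrm ed}$ times the IMAUS optimum with budget $k$.*

At $d=k$ the ratio is $1-1/\mathrm e$. By Lemma 3.2, a fixed link set cannot guarantee more than $1/2$ there.

## 5 OPTIMALITY

All edges and candidate links in this section have probability 1. The losses therefore come from uncertainty about the seeds alone.

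### 5.1 Polynomial-Time Algorithms

We use Feige's theorem [14] in the following form. For every $\delta>0$, given a set system and an integer $d$, it is NP-hard to distinguish two cases: some $d$ sets cover all elements, or no $d$ sets cover more than a $1-1/\mathrm e+\delta$ fraction.

**Theorem 5.1.** *Fix $\gamma\in(0,1]$ and $\varepsilon>0$. Unless NP = RP, no randomized polynomial-time configuration-free algorithm, with the number $d$ of slots as part of its input, is $\big(1-\frac k{\mathrm ed}+\varepsilon\big)$-competitive against $k=\lceil\gamma d\rceil$ links on all instances.*

**Proof.** Take a set system on $N$ elements with budget $d$, and let $L=\lceil2(N+d+1)/(\varepsilon N)\rceil$. Build the following instance.

- Each element $i$ has $L$ users, and a seed $z_i$ with edges to these users.
- Each set has a hub, with edges to the users of its elements.
- One further seed $u$ has a candidate link to every hub. There are no other candidates.

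An output $A$ selects at most $d$ sets. Let $\theta(A)$ be the fraction of elements that they cover.

Suppose that sets $Q_1,\dots,Q_d$ cover all elements. Choose a uniformly random $k$-subset $J$ of $\{1,\dots,d\}$, and put
$$X_J=\{u\}\cup\Big\{z_i: i\notin\textstyle\bigcup_{j\in J}Q_j\Big\}.$$
Linking $u$ to the hubs indexed by $J$ reaches all users, so $\mathrm{OPT}_k(X_J)\ge NL$.

Each $z_i$ is absent from $X_J$ with probability at least $k/d$. If it is absent and $A$ does not cover $i$, the users of $i$ are missed. At most $N+d+1$ nodes other than users are reached. Hence
$$\mathbb E_J[\sigma(A,X_J)]\le NL\Big(1-\frac kd\big(1-\theta(A)\big)+\frac\varepsilon2\Big).$$

The distribution of $A$ does not depend on $J$. The assumed ratio, together with $k\le d$, thus forces $\mathbb E[\theta(A)]\ge1-1/\mathrm e+\varepsilon/2$. It follows that $\theta(A)>1-1/\mathrm e+\varepsilon/4$ with probability at least $\varepsilon/4$.

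This event can be checked, and it never occurs in the negative case of Feige's theorem with $\delta=\varepsilon/4$. Repeating the algorithm puts an NP-hard problem in RP. ∎

### 5.2 Unrestricted Algorithms

The next bound needs no complexity assumption. It also allows the algorithm to distribute its $d|S|$ links unevenly among the seeds. Define
$$\lambda(k,d)=\frac k{d+k}\Big(\frac d{d+k}\Big)^{d/k}\ \ge\ \frac{k}{\mathrm e(d+k)}.$$

**Theorem 5.2.** *Fix integers $k,d\ge1$ and $\varepsilon>0$.*

*(a) On some instance, every random link set $A$ with $\mathbb E|A|\le d|S|$ satisfies*
$$\mathbb E[\sigma(A,X)]\le(1-\lambda(k,d)+\varepsilon)\,\mathrm{OPT}_k(X)$$
*for some set $X$ of two seeds.*

*(b) For some instance and configuration $\mathbf p$, every set $A$ with at most $d$ links per seed satisfies*
$$\sigma(A,\mathbf p)\le(1-\lambda(k,d)+\varepsilon)\,\mathbb E_{X\sim\mathbf p}[\mathrm{OPT}_k(X)].$$

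**Proof.** Write $[r]=\{1,\dots,r\}$, let $M$ be large, and put $\rho=k/(d+k)$. Build the following instance.

- The users are the pairs $(x,\ell)\in[d+k]^M\times[k]$. We call $\ell$ the user's group and write $N$ for the number of users.
- For $i\in[M]$ and $\ell\in[k]$, a hub $v_{i,\ell}$ has edges to all users $(x,\ell)$ with $x_i\le k$.
- For $i\in[M]$, a seed $z_i$ has edges to all users, in every group, with $x_i>k$.
- Each of $M^2$ further seeds $u_j$ has a candidate link to every hub.

For (a), let $X=\{u_j,z_i\}$, with $j$ and $i$ uniform and independent. The $k$ links from $u_j$ to $v_{i,1},\dots,v_{i,k}$ reach all users that $z_i$ misses. So $\mathrm{OPT}_k(X)\ge N$.

Fix $A$, and let $r=r_{j,\ell}$ be its number of links from $u_j$ to hubs of group $\ell$. For all but $r$ values of $i$, none of these links ends at $v_{i,\ell}$. The missed fraction of group $\ell$ is then exactly $\rho(1-\rho)^r$. Averaged over $i$, the missed fraction is therefore at least
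$$\psi(r)=\rho(1-\rho)^r-r/M.$$

The function $\psi$ is convex and decreasing. The mean of $r_{j,\ell}$ over $j$, $\ell$ and $A$ is at most $(d/k)(1+1/M)$, since $|S|=M^2+M$. By Jensen's inequality, the expected fraction of missed users is at least $\psi((d/k)(1+1/M))$. This tends to $\lambda(k,d)$ as $M\to\infty$. At most $2+kM=o(N)$ other nodes are reached, so some choice of $X$ satisfies (a).

For (b), keep a single seed $u$ in place of the $u_j$, and add an edge from every $z_i$ to $u$. Starting from $\{z_i\}$ now has the same effect as starting from $\{u,z_i\}$. The seed $u$ has at most $d$ links, so the calculation above gives, for large $M$,
$$\sum_i\sigma(A,\{z_i\})\le\Big(1-\lambda(k,d)+\frac\varepsilon2\Big)\sum_i\mathrm{OPT}_k(\{z_i\}).$$
Set $\mathbf p_{z_i}=\pi$ and $\mathbf p_u=\pi^2$. Then $\sigma(A,\mathbf p)$ and $\mathbb E_{X\sim\mathbf p}[\mathrm{OPT}_k(X)]$ equal $\pi$ times the two sums, up to $O(\pi^2)$ uniformly in $A$. A sufficiently small $\pi$ proves (b). ∎

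Since $\lambda(1,d)=c_d/d$, Theorems 4.4 and 5.2 match for $k=1$ and every $d$, up to the arbitrarily small $\varepsilon$. For general $k$, they determine the required number of links to first order.

**Corollary 5.3.** *Let $0<\xi\le1/\mathrm e$. To be $(1-\xi)$-competitive against $k$ links, $\lceil k/(\mathrm e\xi)\rceil$ slots per seed always suffice. No integer number of slots below $k/(\mathrm e\xi)-k$ suffices on all instances, even if slots may be moved between seeds.*

By Theorem 5.2(b), knowing the configuration does not lower this worst-case number of slots per seed against the reactive optimum.

### 5.3 Competitors with One Link per Seed

One might hope that the number of slots need only exceed the competitor's largest number of links at a single seed. This fails by nearly the largest possible factor.

**Theorem 5.4.** *Fix $\alpha>0$. There are instances with $|S|\to\infty$ on which the following holds. If a random link set $A$ achieves in expectation, for every $X$, an $\alpha$ fraction of the best influence attainable in hindsight with at most one link per seed, then $\mathbb E|A|\ge|S|^{2-o(1)}$.*

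Such a competitor uses at most $|S|$ links. Corollary 4.5 with $d=|S|$ therefore attains $1-1/\mathrm e$ with at most $|S|^2$ links, and the exponent 2 is exact.

## 6 ADDITIONAL RELATED WORK

**Link insertion for influence.** The closest work is that of Chen and Tang [10], from which we take the model and the contrast between proactive and reactive strategies. Their algorithm respects a total budget and scales to very large graphs, but it needs the configuration and has a data-dependent ratio. The algorithms for certain seeds [9, 12, 13] need to know $X$ and insert only links that leave $X$.

Castiglioni et al. [8] prove inapproximability results for edge addition under an exact budget. Bhaskara et al. [4] use extra edges to improve minimum access probabilities in undirected networks with a uniform edge probability. They also classify paths by their first new edge. Conditioning on a reachable set, as in Lemma 4.2, is a standard device in percolation theory.

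**Decisions before uncertainty is resolved.** Adaptive seeding [18, 19] responds to observed outcomes by selecting further nodes. In stochastic matching [5], a few edges per vertex are chosen in advance to compete with an omniscient solution, under a known distribution.

Multiplicative weights [2] and the derivation of global guarantees from individual regret [6] are established techniques. A lottery that competes with every fixed alternative also underlies stable committee lotteries [11]. What is new here is the comparison through the hybrid cascade in Lemmas 4.2 and 4.3, which handles relays without submodularity.

Theorem 5.4 uses the graphs of Alon, Moitra and Sudakov [1]. It adapts the use of induced matchings in lower bounds for matching sparsifiers and sketches [3, 15].

## 7 CONCLUSION

With $d\ge k$ links per seed, a platform that knows nothing about participation can secure, in expectation, a $1-k/(\mathrm ed)$ fraction of the total influence of the best $k$ links chosen in hindsight. For each fixed $k/d$, this is the best polynomial-time configuration-free ratio unless NP = RP.

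Two questions remain open. For $k>d$, the cancellation in §4.4 fails, and we have not determined the ratio. For $1<k\le d$ and unlimited computation, a gap remains between Theorems 4.4 and 5.2. At $k=d\to\infty$, the optimal ratio lies between $1-1/\mathrm e$ and $3/4$.

## A MISSING PROOFS

**Proof of Lemma 3.2.** Take $M$ hubs, each with $L-1$ private followers. Seed $z_i$ has an edge to hub $i$, and seed $u$ has a candidate link to every hub. All probabilities are 1.

For (i), let $M=d+k$. Given $A$, choose a set $I$ of $d$ hubs that contains all its heads, and let $X=\{u\}\cup\{z_i:i\in I\}$. Then $\sigma(A,X)=dL+d+1$, while $\mathrm{OPT}_k(X)\ge(d+k)L$. Take $L$ large.

For (ii), let $X=S\setminus\{z_i\}$ with $i$ uniform. The optimal increment is $L$, while the expected increment of $A$ is at most $dL/M$. Take $M\ge d/\varepsilon$. ∎

**Proof of Lemma 4.1.** For $f=\langle u,v\rangle$, define the reward in round $\tau$ by
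$$r_f^\tau=p_f\,\mathbb I(f\notin A_\tau,\ v\in R_\tau,\ u\notin R_\tau)\in[0,1].$$
Put $\bar r^\tau=\sum_{f'\in C_u}y^\tau_{f'}r^\tau_{f'}$, where $\mathbf y^\tau$ is the vector used in round $\tau$.

In that round, the total weight of $C_u$ is multiplied by $1+\eta\bar r^\tau\le\exp(\eta\bar r^\tau)$. The weight of $f$ is multiplied by $1+\eta r_f^\tau\ge(1+\eta)^{r_f^\tau}$. The initial total is at most $n$, and the final weight of $f$ is at most the final total. Hence
$$\ln(1+\eta)\sum_\tau r_f^\tau\le\ln n+\eta\sum_\tau\bar r^\tau.$$
Since $\ln(1+\eta)\ge\eta/(1+\eta)$, we obtain
$$\frac1T\sum_\tau r_f^\tau\le(1+\eta)\Big(\frac1T\sum_\tau\bar r^\tau+\frac{\ln n}{\eta T}\Big).\tag{7}$$

Condition on the earlier rounds and on $A_\tau$. If $f\in A_\tau$, then $r_f^\tau=0$, and the event $B_f$ for $A_\tau$ is impossible. If $f\notin A_\tau$, then the state of $f$ is independent of the RR set. In both cases, the conditional mean of $r_f^\tau$ is the probability of $B_f$ for the link set $A_\tau$.

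The vector $\mathbf y^\tau$ is determined by the earlier rounds, and the returned round is uniform. So the two averages in (7) have expectations $g_f$ and $\bar g_u$, which proves the lemma. ∎

**Proof of Theorem 5.4.** Alon, Moitra and Sudakov [1] construct, for infinitely many $N$, a graph $H$ with $N$ vertices and $\binom N2-o(N^2)$ edges whose edge set is partitioned into induced matchings $M_1,\dots,M_s$, each of size $N^{1-o(1)}$. In particular, $s\le N^{1+o(1)}$. Also $s\to\infty$, because $s$ is at least the maximum degree of $H$.

For each vertex $y$ of $H$, create a hub $v_y$ with $N-1$ private followers. For each matching $M_j$, create a seed $u_j$ with candidate links to the hubs of the vertices that $M_j$ covers. For a vertex $x$, let
$$X_x=\{u_j: M_j\text{ covers }x\}.$$

Given $X_x$, the competitor links each $u_j\in X_x$ to the hub of the partner of $x$ in $M_j$. This uses one link per seed and reaches $\deg_H(x)$ distinct hubs. Its influence, summed over $x$, is at least $(1-o(1))N^3$.

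Now fix $A$, and count the ordered pairs $(x,y)$ for which $v_y$ is reached from $X_x$. There are $o(N^2)$ ordered pairs that are not edges of $H$, including those with $x=y$.

For any other counted pair, $A$ contains a link $\langle u_j,v_y\rangle$ such that $M_j$ covers both $x$ and $y$. Since $M_j$ is induced and $xy$ is an edge of $H$, this edge belongs to $M_j$. The link therefore determines the pair, and there are at most $|A|$ such pairs. As $|X_x|\le N$,
$$\sum_x\sigma(A,X_x)\le N\big(|A|+o(N^2)\big)+N^2.$$
Achieving ratio $\alpha$ for every $X_x$ thus requires $\mathbb E|A|\ge(\alpha-o(1))N^2\ge s^{2-o(1)}$. ∎
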